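# Bayesian doubly robust causal estimation with order n/log log n covariates: arbitrary designs and prior-typical propensity scores

Claude

*Autonomous unpublished manuscript*

**MSC:** 62D20; 62F15; 62C20

**Keywords:** Causal inference; Double robustness; Propensity score adjustments; Covariate balance; Empirical likelihood; High-dimensional logistic regression

## Abstract

A doubly robust estimator should remain accurate under an arbitrary outcome regression (OR) whenever the propensity score (PS) model is correct. We ask how many covariates a logistic PS model can contain before this becomes impossible. We consider a constant treatment effect, strict overlap, an arbitrary fixed $n\times p$ design and any log-concave prior on the PS coefficients. For $p\le cn$, we construct outcome-free balancing weights whose mean squared error, maximized over outcome surfaces of bounded mean square and then averaged over the prior, is at most of order
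$$
n^{-1}+\exp(-e^{cn/p}).
$$
Up to the constants, no estimator improves on this bound over all designs and priors. The threshold for root-$n$ estimation under this criterion is therefore $p\asymp n/\log\log n$. The same weights give root-$n$ estimation when a linear OR model with at most $cn$ regressors is correct and the PS model is wrong. When $p=o(n/\log\log n)$ and there are $o(n)$ regressors, we obtain an exponentially tilted empirical likelihood posterior that, under moment and boundedness conditions, has asymptotically exact coverage under either model. The guarantees under a wrong OR model exclude a set of PS coefficients that does not depend on the outcomes and, below the threshold, has superpolynomially small prior probability. The weights are not claimed to be computable in polynomial time.

## 1. Introduction

Adjustment for confounding in an observational study can be based on a model for the outcome or on a model for the treatment. The second route rests on the balancing property of the propensity score (PS): once the PS is accounted for, every function of the covariates is balanced as in a randomized experiment (Rosenbaum and Rubin, 1983). Doubly robust (DR) methods combine the PS with an outcome regression (OR) and need only one of the two models to be correct. For a constant treatment effect it suffices to add the fitted PS to a linear regression (Robins et al., 1992). Luo et al. (2023) gave this estimator a prior-to-posterior form through the exponentially tilted empirical likelihood (ETEL) of Schennach (2005). Their aims included reducing finite-sample bias and quantifying uncertainty when the PS is estimated. Their theory is for fixed dimension.

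The balancing property belongs to the true PS, and an estimate inherits it only approximately. For a logistic model with $p$ sub-Gaussian covariates, Su et al. (2023) showed that plug-in weighting has bias of order $p/n$, so that root-$n$ inference fails beyond $p\asymp n^{1/2}$. Their bias correction reaches $p\asymp n^{2/3}$, up to logarithms. A correct linear OR model, in contrast, tolerates proportionally many regressors (Cattaneo et al., 2018). Rubin (1985) argued that the PS matters to a Bayesian because it delivers calibrated inference. This raises a basic question: if the whole posterior distribution of the PS is used, how much of the balancing property can be recovered?

Several lines of work go beyond plug-in estimation under further structure. Higher-order influence functions exploit independent sampling of the covariates together with regularity conditions (Robins et al., 2008; Zhang et al., 2026). Results for $p$ proportional to $n$ use Gaussian or similarly structured covariates (Yadlowsky, 2022; Celentano and Wainwright, 2023; Chen et al., 2024), or discrete strata (Zeng et al., 2024). Conditioning on the sufficient statistic removes the logistic coefficients (Rosenbaum, 1984), but for continuous covariates it usually removes all randomness as well. Barber and Janson (2022) addressed this by perturbing the statistic. For panel data, Dhaene and Weidner (2023) used posterior predictive operators to construct approximately valid moment conditions, extending Bonhomme (2012). Their construction is the closest in spirit to ours, but it operates within independent clusters.

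In this paper we place no condition on the design matrix, no sparsity condition on the coefficients and no smoothness condition on the outcome surface. Under strict overlap and a constant effect, we establish the following.

1. **Balance with doubly exponentially small error.** For every design with $p\le cn$ and every log-concave prior, there are bounded, nonnegative, outcome-free weights that balance every outcome surface as well as a randomized experiment does, up to a constant factor and a remainder. The prior mean of the remainder is of order $\exp(-e^{cn/p})+e^{-cn}$. This is the main result.
2. **The dimension threshold.** The resulting DR estimator is root-$n$ consistent for $p\le cn/\log\log n$, outside a set of PS coefficients of superpolynomially small prior probability. An example shows that the order $n/\log\log n$ cannot be improved by any estimator.
3. **A calibrated posterior.** For $p=o(n/\log\log n)$ and $o(n)$ outcome regressors, an ETEL posterior built from the weights satisfies a Bernstein–von Mises theorem with exact asymptotic coverage. This holds under either model, with moment and boundedness conditions and the same kind of exceptional set.

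The order of the quantifiers matters. The exceptional set depends only on the designs and the prior. Outside it, the guarantees hold simultaneously for all outcome surfaces, including those chosen with knowledge of the true PS. We do not prove that the exceptional set can be removed. Many of the results cited above hold at every coefficient vector and allow heterogeneous effects, and in those respects ours does not contain them.

Section 2 describes the model, and Section 3 defines the weights and the posterior. Section 4 states the double robustness results. Section 5 gives the example showing sharpness, and Section 6 concludes.

## 2. Background

### 2.1. The treatment effect

We condition on the covariates throughout. They enter through an $n\times p$ matrix $X$ for the PS model and an $n\times q$ matrix $F$ for the OR model. The two may coincide. For binary treatments $D_i$, the outcomes are
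$$
Y_i=\theta D_i+h_i+\epsilon_i,\qquad i=1,\dots,n, \tag{2.1}
$$
where $\theta$ is the treatment effect and $h\in\mathbb R^n$ is the unknown outcome surface. Write $e_i=P(D_i=1)$, and fix an overlap constant $B>0$.

The OR model is *correct* if $h$ lies in the column space of $(\mathbf 1,F)$. The PS model is *correct* if
$$
(\operatorname{logit}e_i)_{i\le n}=X\gamma\quad\text{for some}\quad\gamma\in\Gamma=\{\gamma:\|X\gamma\|_\infty\le B\}.
$$
In that case $P_\gamma$ and $\mathbb E_\gamma$ refer to the law of $D$. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm of a matrix. Positive constants $c,C$ depend only on $B$ unless stated otherwise, and may change from line to line.

### 2.2. Doubly robust estimation via semiparametric linear regression

Regressing $Y$ on $D$, $\mathbf 1$, $F$ and a fitted PS gives an estimator of the form $w(D)^\top Y$, where
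$$
w^\top D=1,\qquad w^\top\mathbf 1=0,\qquad F^\top w=0.
$$
The error of any such estimator is $w^\top h+w^\top\epsilon$. The first term vanishes when the OR model is correct. When only the PS model is correct, its worst-case size is
$$
\sup_{|h|^2\le n}\mathbb E_\gamma(w^\top h)^2=n\,\|\mathbb E_\gamma ww^\top\|. \tag{2.2}
$$
For the difference in means in a completely randomized experiment with equal arms, (2.2) equals $4/(n-1)$. This operator norm is a standard measure of robustness in experimental design (Harshaw et al., 2024). Our aim is to make (2.2) of order $1/n$ without knowing $\gamma$.

## 3. Bayesian doubly robust causal inference

### 3.1. Bayes balancing weights

Let $a=\log(1+e^{-B})$. Fix $\tau\in(0,1/8)$ with $9\tau\log(2e/\tau)\le a/4$, and put $C_0=28\tau^{-5/2}$. For $d\in\{0,1\}^n$, let $\mathcal W(d)$ be the set of $w\in\mathbb R^n$ satisfying
$$
w^\top d=1,\quad w^\top\mathbf 1=0,\quad F^\top w=0,\quad 0\le(2d_i-1)w_i\le\frac{2}{\tau n}\ \text{ for all }i. \tag{3.1}
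$$
If (3.1) has no solution, set $\mathcal W(d)=\{0\}$. Under (3.1), $w^\top Y$ is a difference of two weighted means with bounded nonnegative weights and exact balance on $F$, as in Zubizarreta (2015). Since $\sum_i|w_i|\le2$, every $w\in\mathcal W(d)$ satisfies
$$
|w|^2\le 4/(\tau n). \tag{3.2}
$$

A *rule* selects $w(d)\in\mathcal W(d)$ for every $d$. Its *excess imbalance* at $\gamma$ is
$$
r_w(\gamma)=\Big(n\|\mathbb E_\gamma ww^\top\|-\frac{C_0}{n}\Big)_++\sqrt n\,|\mathbb E_\gamma w|. \tag{3.3}
$$
The first term compares (2.2) with the experimental rate. The second is the worst-case confounding bias over $|h|^2\le n$.

**Definition 3.1.** Given a prior $\Lambda$ on $\Gamma$, the *Bayes balancing weights* are any rule minimizing $\int r_w\,d\Lambda$. The associated estimator is $\hat\theta=w(D)^\top Y$.

The objective is convex and continuous on a compact convex set, so a minimizer exists. It does not involve the outcomes, so there is no feedback from the outcome model into the PS adjustment.

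### 3.2. Exponentially tilted empirical likelihood

Divide the units into $J$ fixed disjoint groups of size $N=\lfloor n/J\rfloor$, discarding any remainder. Put $\nu=(1+e^B)^{-1/2}/3$. For each subset of group $j$ of size $\lfloor\nu N\rfloor$, compute the estimator of Definition 3.1 from that subset alone. Let $\hat\theta_j$ be the average over these subsets. This combines subsample aggregation (Bühlmann and Yu, 2002) with inference from independent groups (Ibragimov and Müller, 2010).

For $\vartheta$ strictly between the smallest and largest $\hat\theta_j$, let $(\omega_j(\vartheta))_{j\le J}$ be the probability vector of maximal entropy satisfying $\sum_j\omega_j(\hat\theta_j-\vartheta)=0$. Given a prior density $\pi_0$ for the effect, define
$$
\pi(\vartheta\mid D,Y)\propto\pi_0(\vartheta)\prod_{j=1}^J\omega_j(\vartheta), \tag{3.4}
$$
with value zero for other $\vartheta$.

## 4. Theoretical properties: Double robustness

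Proofs are given in the appendices. We use the following assumptions.

**Assumption 4.1.** Model (2.1) holds with $|\theta|\le1$. The pairs $(D_i,\epsilon_i)$ are independent, $|\operatorname{logit}e_i|\le B$, $\mathbb E(\epsilon_i\mid D_i)=0$ and $\mathbb E(\epsilon_i^2\mid D_i)\le1$.

**Assumption 4.2.** The prior $\Lambda$ is a log-concave probability measure concentrated on $\Gamma$.

**Assumption 4.3.** $1\le p\le cn$ and $q\le cn$, for a sufficiently small $c=c(B)$.

The unit bounds in Assumption 4.1 fix the scale of the outcome. Assumption 4.2 covers Gaussian and Laplace priors restricted to $\Gamma$, with any location and scale. It also covers the uniform prior on $\Gamma$ when $X$ has full column rank. In that case the prior probabilities below are fractions of the volume of the parameter space.

### 4.1. Misspecified PS and correctly specified OR

**Theorem 4.1.** *Under Assumptions 4.1–4.3, $P\{w(D)=0\}\le Ce^{-cn}$, whether or not the PS model is correct. If the OR model is correct, then $\mathbb E(\hat\theta\mid D)=\theta$ on $\{w(D)\ne0\}$, and*
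$$
\mathbb E(\hat\theta-\theta)^2\le C/n.
$$

### 4.2. Misspecified OR and correctly specified PS

**Theorem 4.2.** *Under Assumptions 4.1–4.3, for all matrices $X$ and $F$, the Bayes balancing weights satisfy*
$$
\int r_w(\gamma)\,\Lambda(d\gamma)\le C\{\exp(-e^{cn/p})+e^{-cn}\}. \tag{4.1}
$$
*If the PS model is correct with coefficient $\gamma$, then for every $h\in\mathbb R^n$,*
$$
\mathbb E(\hat\theta-\theta)^2\le C\Big(1+\frac{|h|^2}{n}\Big)\Big(\frac1n+r_w(\gamma)\Big). \tag{4.2}
$$

Applying Markov's inequality to $G=\{\gamma:r_w(\gamma)\le1/n\}$ gives the following.

**Corollary 4.1.** *Suppose in addition that $n\ge16$ and $p\le cn/(A\log\log n)$ for some $A\ge2$. There is a set $G\subset\Gamma$, determined by $X$, $F$, $B$ and $\Lambda$, with*
$$
\Lambda(\Gamma\setminus G)\le Cn\{e^{-(\log n)^A}+e^{-cn}\},
$$
*such that $\mathbb E(\hat\theta-\theta)^2\le C(1+|h|^2/n)/n$ for all $\gamma\in G$ and all $h$.*

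The bound (4.1) involves no outcome model, so it also applies under effect heterogeneity. For fixed potential outcomes,
$$
w^\top Y-\sum_iw_iD_i\{Y_i(1)-Y_i(0)\}=w^\top Y(0).
$$
Thus $\hat\theta$ estimates a convex, data-dependent average of the individual effects at the same rate. This average need not be the average treatment effect.

The proof of (4.1) has three parts. By duality, it suffices to balance the posterior mean of an arbitrary matrix-valued function of $\gamma$. Next, given a limited amount of side information, any such posterior mean is within $O(2^{-k})$ of a degree-$k$ polynomial in $X^\top D$, in every dimension. Finally, the ability of such polynomials to predict $D$ grows only as $p\log k$, whereas $D$ has entropy of order $n$. We can therefore take $k=e^{cn/p}$, which produces the double exponential.

### 4.3. The posterior distribution

Let $\bar\theta=J^{-1}\sum_j\hat\theta_j$ and $s^2=J^{-1}\sum_j(\hat\theta_j-\bar\theta)^2$. The designs, the priors $\Lambda_n$ and the nuisance parameters may vary with $n$, while $B$ and $\theta$ are fixed.

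**Assumption 4.4.** The variances $\mathbb E(\epsilon_i^2\mid D_i)$ are uniformly bounded away from zero, and the moments $\mathbb E(\epsilon_i^4\mid D_i)$ are uniformly bounded. The density $\pi_0$ is continuous and positive at $\theta$.

**Theorem 4.3.** *Let Assumptions 4.1, 4.2 and 4.4 hold, with $1\le p=o(n/\log\log n)$ and $q=o(n)$. Choose $J\to\infty$ such that $J\le\sqrt n$ and $J(p\log\log n+q)/n\to0$. There are sets $G_n\subset\Gamma$, not depending on the outcome distribution, with $\Lambda_n(\Gamma\setminus G_n)=o(n^{-A})$ for every $A$, for which the following holds. Suppose that either*

*(i) the OR model is correct; or*

*(ii) the PS model is correct with $\gamma\in G_n$, and $\max_i|h_i|$ is bounded.*

*Then $s/\sqrt J=O_P(n^{-1/2})$,*
$$
\frac{\sqrt J(\bar\theta-\theta)}{s}\xrightarrow{d}\mathcal N(0,1),\qquad d_{TV}\big\{\pi(\cdot\mid D,Y),\ \mathcal N(\bar\theta,s^2/J)\big\}\xrightarrow{p}0.
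$$
*In particular, equal-tailed $1-\alpha$ credible intervals have length $O_P(n^{-1/2})$ and coverage tending to $1-\alpha$.*

## 5. Example: A design at which the threshold is attained

Take the errors to be standard normal and independent of $D$. For any estimator $\tilde\theta$, define
$$
R(\tilde\theta,\gamma)=\sup_{|\theta|\le1,\ h\in\mathbb R^n}\frac{\mathbb E(\tilde\theta-\theta)^2}{1+|h|^2/n}.
$$
Divide the units into $p$ blocks whose sizes differ by at most one, and give each block its own logistic slope. In a block of size $m$, let unit $j$ have covariate
$$
v_j=1+2^{j-1-m},\qquad j=1,\dots,m. \tag{5.1}
$$
This design has orthogonal columns, and all its leverages are of order $p/n$. However, the sufficient statistic of a block determines all its treatments. This is the mechanism behind failures of identification in binary panel models (Chamberlain, 2010; Bonhomme, 2012), and the next result quantifies it.

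**Theorem 5.1.** *For $1\le p\le n$, take the design (5.1) and the uniform prior $\Lambda$ on $\Gamma$. Every estimator satisfies $R(\tilde\theta,\gamma)\ge1/(16n)$ for all $\gamma$, and*
$$
\Lambda\{\gamma:R(\tilde\theta,\gamma)\ge\exp(-e^{Cn/p})\}\ge1/4.
$$

Together with Theorem 4.2, this gives the optimal rate.

**Corollary 5.1.** *For $1\le p\le cn$,*
$$
c\Big\{\frac1n+\exp(-e^{Cn/p})\Big\}\le\sup_{X,\Lambda}\ \inf_{\tilde\theta}\int R(\tilde\theta,\gamma)\,\Lambda(d\gamma)\le C\Big\{\frac1n+\exp(-e^{cn/p})\Big\},
$$
*where the supremum is over all $n\times p$ designs and all log-concave priors on $\Gamma$.*

The risk is therefore of order $1/n$ when $p\le cn/\log\log n$. It is at least $n^{-o(1)}$ when $p\log\log n/n\to\infty$, and it stays bounded away from zero when $p$ is proportional to $n$.

## 6. Discussion

The two halves of double robustness have different limits over arbitrary designs. A correct linear OR model supports root-$n$ estimation with proportionally many regressors. For prior-typical coefficients, a correct logistic PS model supports it with order $n/\log\log n$ covariates, and in general with no more.

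Three limitations remain. First, log-concavity is used to obtain a spectral gap for the posterior. Removing the exceptional set by our duality argument would require handling arbitrary priors, and we do not know whether the threshold is then the same. Second, Definition 3.1 is a convex program of exponential size, so the results describe what is statistically possible and do not give a practical algorithm. Third, we obtain the optimal rate but make no claim of efficiency in the constant.

## Appendix A. Three lemmas

Under $\Lambda$, the vector $X\gamma$ is log-concave. It therefore has a log-concave density on its affine hull (Borell, 1975). Write $X\gamma=\eta_0+Uu$, where $U$ has $p'\le p$ orthonormal columns and $u$ has a log-concave density $\lambda$. The bound (4.1) increases with $p$, so we may assume $p'=p$. If $p'=0$, all posterior means are constant, and Appendix B applies with constant polynomials and without the variable $Z$.

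With $T(d)=U^\top d$, the likelihood is
$$
P_u(d)=\exp\{\eta_0^\top d+u^\top T(d)-\psi(u)\}.
$$
Put $\kappa=e^B/(1+e^B)^2\le1/4$. On the support of $\lambda$,
$$
\nabla^2\psi=U^\top\operatorname{diag}\{e_i(1-e_i)\}U\succeq\kappa I,\qquad\max_dP_u(d)\le e^{-an},\qquad|T(d)|\le\sqrt n. \tag{A.1}
$$

### A.1. Polynomial approximation of posterior means

**Lemma A.1.** *Let $k\ge2$ be an integer and $\sigma^2=\kappa/(8k)$. Draw $u\sim\lambda$ and $D\sim P_u$, and let $Z=T(D)+\sigma\xi$ with $\xi\sim\mathcal N(0,I_p)$ independent. Let $g$ be a measurable map into the unit ball of a Euclidean space, and put $\bar g(d)=\mathbb E\{g(u)\mid D=d\}$. There are vector-valued polynomials $Q_{u,z}$ on $\mathbb R^p$, of degree at most $k$ and measurable in $(u,z)$, such that*
$$
\big\{\mathbb E|Q_{u,Z}(T(D))-\bar g(D)|^2\big\}^{1/2}\le2^{1-k}.
$$

The proof uses the fact that a Langevin sampler sees the data only through a noisy drift. This observation is familiar from differential privacy (Wang et al., 2015).

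**Proof.** *Step 1: the posterior mean is nearly a Gaussian convolution.* The posterior is $\pi_d(u)\propto\exp\{u^\top T(d)-V(u)\}$, where $V=\psi-\log\lambda$. By (A.1), $V-\kappa|u|^2/2$ is an extended-valued convex function.

Take its Moreau envelope and mollify. This gives smooth potentials $\tilde V$ with bounded Hessian and $\nabla^2\tilde V\succeq\kappa I$. By dominated convergence, the laws $\tilde\pi_d\propto\exp\{u^\top T(d)-\tilde V(u)\}$ can be made arbitrarily close to $\pi_d$ in total variation, simultaneously for the finitely many $d$. Extend $g$ by zero where it is undefined.

Put $t=k/\kappa$. For a continuous path $\zeta$ with $\zeta_0=0$, let $\Phi(u,\zeta)$ be the value at time $t$ of the unique solution of
$$
y_s=u+\zeta_s-\int_0^s\nabla\tilde V(y_v)\,dv.
$$
The map $\Phi$ does not depend on $d$. If $\zeta_s=sT(d)+\sqrt2W_s$ for a standard Brownian motion $W$, then $y$ is the Langevin diffusion with invariant law $\tilde\pi_d$. Since $\nabla^2\tilde V\succeq\kappa I$, its semigroup contracts centered functions in $L^2(\tilde\pi_d)$ by the factor $e^{-\kappa t}$ (Bakry et al., 2014, Chapter 4). Applying this coordinatewise,
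$$
\int\big|\mathbb E_Wg(\Phi(u,\zeta))-\tilde\pi_dg\big|^2\,\tilde\pi_d(du)\le e^{-2k}. \tag{A.2}
$$

Now write $\zeta_s=s\,\zeta_t/t+\sqrt2\,W^\circ_s$, where $W^\circ_s=W_s-sW_t/t$. The bridge $W^\circ$ is independent of $\zeta_t$, and its law does not involve $d$. Also $\zeta_t/t\sim\mathcal N(T(d),16\sigma^2I)$, because $2/t=16\sigma^2$. Define
$$
G_u(z)=\mathbb E\,g\big(\Phi(u,(sz+\sqrt2W_s^\circ)_{s\le t})\big),\qquad H_u(x)=\mathbb E\,G_u(x+4\sigma\xi).
$$
Then $|G_u|\le1$ and $\mathbb E_Wg(\Phi(u,\zeta))=H_u(T(d))$. The integrand in (A.2) is bounded by 4, and $e^{-k}<2^{-k}$. Hence, for $\tilde\pi_d$ close enough to $\pi_d$,
$$
\big\{\mathbb E|H_u(T(D))-\bar g(D)|^2\big\}^{1/2}\le2^{-k}. \tag{A.3}
$$

*Step 2: given $Z$, a Gaussian convolution is nearly a polynomial.* Define $S_u(z)=\mathbb E\,G_u(z+\sqrt{15}\,\sigma\xi)$. This function is smooth with bounded derivatives of every order.

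Fix $u$ and $x$, and expand $G_u(x+4\sigma\xi)=\sum_{m\ge0}\varphi_m(\xi)$ into Hermite components of degree $m$. Then $\varphi_0=H_u(x)$ and $\sum_m\mathbb E|\varphi_m|^2\le1$. By Mehler's formula,
$$
S_u(x+\sigma\xi)=\sum_{m\ge0}4^{-m}\varphi_m(\xi).
$$
The operator $\mathcal L=\xi^\top\nabla_\xi-\Delta_\xi$ satisfies $\mathcal L\varphi_m=m\varphi_m$. Let $\rho(y)=\prod_{j=1}^k(1-y/j)$. Then $\rho(0)=1$, $\rho(m)=0$ for $1\le m\le k$, and $|\rho(m)|=\binom{m-1}{k}\le2^m$ for $m>k$. Therefore
$$
\mathbb E\big|\rho(\mathcal L)\{S_u(x+\sigma\xi)\}-H_u(x)\big|^2\le\sum_{m>k}4^{-m}\,\mathbb E|\varphi_m|^2\le4^{-k}. \tag{A.4}
$$

In the variable $z=x+\sigma\xi$, the operator $\mathcal L$ becomes $\mathcal L_x=(z-x)^\top\nabla_z-\sigma^2\Delta_z$. Its coefficients are affine in $x$, and $S_u$ does not depend on $x$. Consequently
$$
Q_{u,z}(x):=\{\rho(\mathcal L_x)S_u\}(z)
$$
is a polynomial in $x$ of degree at most $k$. Apply (A.4) with $x=T(D)$, conditionally on $(u,D)$, and combine it with (A.3). □

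### A.2. Balancing a polynomial family of subspaces

We use the following consequence of Warren (1968, Theorem 2). For $m\ge\ell$ real polynomials of degree at most $K$ in $\ell$ variables, the set on which none of them vanishes has at most $2(4eKm/\ell)^\ell$ connected components.

**Lemma A.2.** *Let $M(x)$ be an $n\times s$ matrix with first column $\mathbf 1$, whose entries are polynomials of degree at most $k$ in $x\in\mathbb R^p$. Suppose $k\ge2$ and $p+s\le8\tau n$. There is a set $\mathcal B\subset\{0,1\}^n$ with*
$$
\#\mathcal B\le2k^pe^{an/4}
$$
*such that, for every $d\notin\mathcal B$ and every $x$, some $w$ satisfies*
$$
M(x)^\top w=0,\qquad w^\top d=1,\qquad0\le(2d_i-1)w_i\le2/(\tau n)\ \text{ for all }i.
$$

**Proof.** Let $\mathcal S\subset\{-1,1\}^n$ consist of the sign vectors of those $M(x)\beta$ that have no zero coordinate. By scaling, we may restrict to $\beta\in(-1,1)^s$. We first count $\mathcal S$ in such a way that $k$ appears only to the power $p$.

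Substitute $\beta_j=\mathsf T_k(y_j)$, where $\mathsf T_k$ is the Chebyshev polynomial of degree $k$. Consider the $n$ resulting coordinates of $M(x)\beta$ together with the $s$ polynomials $\mathsf T_k'(y_j)$. These are at most $2n$ polynomials of degree at most $2k$ in $\ell=p+s$ variables.

Each $\beta_j\in(-1,1)$ has $k$ preimages, separated by zeros of $\mathsf T_k'$. Each element of $\mathcal S$ therefore occurs on at least $k^s$ distinct components. Warren's bound gives
$$
\#\mathcal S\le2k^{-s}(16ekn/\ell)^\ell=2k^p(16en/\ell)^\ell\le2k^p(2e/\tau)^{8\tau n}.
$$
Let $\mathcal B$ consist of those $d$ for which $2d-\mathbf 1$ is within Hamming distance $\tau n$ of $\mathcal S$. A Hamming ball of this radius has at most $(e/\tau)^{\tau n}$ points, so the choice of $\tau$ gives the stated bound on $\#\mathcal B$.

Fix $d\notin\mathcal B$ and $x$. Let $L$ be the column space of $M(x)$, and put $s_i=2d_i-1$. Every $f\in L$ has $s_if_i\le0$ for more than $\tau n$ indices. Otherwise, adding a small multiple of $\mathbf 1$ to $f$ would show that $d\in\mathcal B$. By linear programming duality,
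$$
\max\Big\{\sum_i\alpha_i:\alpha\in[0,1]^n,\ (\alpha_is_i)_i\perp L\Big\}=\min_{f\in L}\sum_i(1-s_if_i)_+\ge\tau n.
$$
Take a maximizer and put $w_i=2\alpha_is_i/\sum_j\alpha_j$. Since $\mathbf 1\in L$, the sums of $\alpha_i$ over the two arms are equal, so $w^\top d=1$. The other conditions are immediate. □

### A.3. A random sketch

The next lemma is a form of the randomized range finder (Halko et al., 2011). For an $m_1\times m_2$ standard Gaussian matrix with $m_1\ge m_2$, the largest singular value exceeds $\sqrt{m_1}+\sqrt{m_2}+t$ with probability at most $e^{-t^2/2}$. The same bound holds for the smallest singular value falling below $\sqrt{m_1}-\sqrt{m_2}-t$ (Davidson and Szarek, 2001).

**Lemma A.3.** *Let $A\succeq0$ be $n\times n$, let $j=\lceil\tau n\rceil\le n/4$, and let $\Omega$ be an $n\times4j$ standard Gaussian matrix. With probability at least $1-2e^{-j/8}$, for all matrices $A'$ and all $w$ with $\Omega^\top A'w=0$,*
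$$
w^\top Aw\le7\tau^{-3/2}\big(\operatorname{tr}A/n+\|A'-A\|\big)|w|^2.
$$

**Proof.** Write $A=A_1+A_2$, where $A_1$ is the part on the top $j$ eigenvectors. Then $\|A_2\|\le\operatorname{tr}A/j$. With the stated probability, $\|\Omega\|\le3\sqrt n$, and $|\Omega^\top v|\ge\sqrt j\,|v|/2$ for all $v$ in the span of these eigenvectors. On this event,
$$
\tfrac12\sqrt j\,|A_1w|\le|\Omega^\top A_1w|=|\Omega^\top(A_2+A'-A)w|\le3\sqrt n\,(\|A_2\|+\|A'-A\|)|w|.
$$
Hence $|Aw|\le(1+6\tau^{-1/2})(\operatorname{tr}A/j+\|A'-A\|)|w|$, which gives the claim. □

## Appendix B. Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** Apply Lemma A.2 to the constant matrix $(\mathbf 1,F)$, with one dummy variable and $k=2$. Then (3.1) is infeasible for at most $4e^{an/4}$ vectors $d$. By overlap, each has probability at most $e^{-an}$. This proves the first assertion.

For any $h$, we have $\hat\theta-\theta=w^\top h-\theta1\{w=0\}+w^\top\epsilon$, and the three terms are orthogonal in $L^2$. By (3.2),
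$$
\mathbb E(\hat\theta-\theta)^2\le\mathbb E(w^\top h)^2+Ce^{-cn}+4/(\tau n). \tag{B.1}
$$
If the OR model is correct, then $w^\top h=0$, and the remaining assertions follow. □

**Proof of Theorem 4.2.** Inequality (4.2) follows from (B.1) and (3.3). It remains to prove (4.1).

*Step 1: duality.* Let $\mathcal K$ be the compact convex set of pairs $(A,b)$ with $A\succeq0$, $\operatorname{tr}A\le1$ and $|b|\le1$. Then
$$
r_w(u)=\max_{(A,b)\in\mathcal K}\mathbb E_u\Big[n\,w^\top Aw-\frac{C_0}{n}\operatorname{tr}A+\sqrt n\,b^\top w\Big].
$$
For a measurable $\mathcal K$-valued function $g$ of $u$, write $\bar g(d)=(\bar A(d),\bar b(d))$ for its posterior mean, and put
$$
\ell_g(w,d)=n\,w^\top\bar A(d)w-\frac{C_0}{n}\operatorname{tr}\bar A(d)+\sqrt n\,\bar b(d)^\top w.
$$
Choosing approximate maximizers from a finite net of $\mathcal K$ shows that
$$
\int r_w\,d\Lambda=\sup_g\mathbb E\,\ell_g(w(D),D),
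$$
where $D$ has the prior predictive law. The expectation is convex and continuous in the rule and affine in $g$. The rules form a compact convex set. The minimax theorem of Fan (1953) therefore gives
$$
\min_w\int r_w\,d\Lambda=\sup_g\ \mathbb E\min_{w\in\mathcal W(D)}\ell_g(w,D). \tag{B.2}
$$
Fix $g$. By (3.2), $\ell_g(w,d)\le C$ for all $w\in\mathcal W(d)$.

*Step 2: a polynomial family of constraints.* Put $k=\lfloor\exp\{an/(6p)\}\rfloor$. For small enough $c$ in Assumption 4.3, we have $k\ge2$ and
$$
k^p\Big(\frac{32e\,kn}{\kappa p}\Big)^{p/2}\le e^{an/2}. \tag{B.3}
$$
Indeed $k^{3p/2}\le e^{an/4}$, and the remaining factor is at most $e^{an/4}$ once $n/p$ is large.

Equip pairs $(A,b)$ with the norm $(\|A\|_F^2+|b|^2)^{1/2}$, and apply Lemma A.1 to $g/\sqrt2$. We obtain polynomials $A_{u,Z}(x)$ and $b_{u,Z}(x)$ of degree at most $k$. The distance $\Delta$ between their value at $x=T(D)$ and $\bar g(D)$ satisfies $\mathbb E\Delta\le2^{2-k}$.

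Draw $\Omega$ as in Lemma A.3, independently of everything else, and set
$$
M(x)=\big(\mathbf 1,\ F,\ b_{u,Z}(x),\ A_{u,Z}(x)^\top\Omega\big).
$$
This matrix has $s=q+2+4\lceil\tau n\rceil$ columns. If $c\le\tau/3$, then $n\ge3/\tau$ and $p+s\le6\tau n+6\le8\tau n$. Let $\mathcal B(u,Z,\Omega)$ be the set given by Lemma A.2. Membership in it is a semialgebraic condition on the coefficients of $M$, and so is measurable.

*Step 3: the observed assignment rarely lies in $\mathcal B$.* Since $\sigma\le1/8$ and $|T|\le\sqrt n$,
$$
P(|Z|>2\sqrt n)\le P(|\xi|>8\sqrt n)\le e^{-n}.
$$
Given $(u,\Omega)$, the joint density of $(D,Z)$ is at most $e^{-an}(2\pi\sigma^2)^{-p/2}$, by (A.1). The ball of radius $2\sqrt n$ in $\mathbb R^p$ has volume at most $(8\pi en/p)^{p/2}$. Sum over $d\in\mathcal B(u,z,\Omega)$, integrate over this ball and use (B.3). This gives
$$
P\{D\in\mathcal B(u,Z,\Omega)\}\le e^{-n}+2k^pe^{-3an/4}\Big(\frac{4en}{p\sigma^2}\Big)^{p/2}\le e^{-n}+2e^{-an/4}.
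$$

*Step 4: conclusion.* With probability at least $1-Ce^{-cn}$, we have $D\notin\mathcal B(u,Z,\Omega)$ and the conclusion of Lemma A.3 holds for $A=\bar A(D)$. The latter uses the independence of $\Omega$ and $D$.

On this event, Lemma A.2 with $x=T(D)$ supplies $w\in\mathcal W(D)$ with
$$
\Omega^\top A_{u,Z}(T(D))\,w=0,\qquad b_{u,Z}(T(D))^\top w=0.
$$
By Lemma A.3, (3.2) and the definition of $C_0$,
$$
n\,w^\top\bar A(D)w\le C_0\{\operatorname{tr}\bar A(D)/n+\Delta\},\qquad\sqrt n\,|\bar b(D)^\top w|\le2\tau^{-1/2}\Delta.
$$
Thus $\min_{w\in\mathcal W(D)}\ell_g(w,D)\le C\Delta$ on this event, and the minimum is at most $C$ otherwise. The right side of (B.2) is therefore at most $C(2^{-k}+e^{-cn})$. Finally, $2^{-k}\le\exp(-e^{an/(12p)})$ for $n/p$ large enough. This proves (4.1). □

## Appendix C. Proof of Theorem 4.3

In this appendix, constants may also depend on the bounds in Assumption 4.4 and in (ii).

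**Proof.** *Step 1: the sets $G_n$.* Put $N'=\lfloor\nu N\rfloor$. For a subset $S$ of size $N'$, let $w^S$ be its Bayes balancing weights, extended by zero, and let $r_S$ be their excess imbalance. Write $\operatorname{av}_S$ for the average over the subsets of one group. Let $G_n$ be the set of $\gamma$ such that $\operatorname{av}_Sr_S(\gamma)\le1/n$ in every group.

For large $n$, Theorem 4.2 applies to every subset, so
$$
\Lambda_n(\Gamma\setminus G_n)\le CJn\{\exp(-e^{cN'/p})+e^{-cN'}\}.
$$
This is $o(n^{-A})$ for every $A$, because $N'/(p\log\log n)\to\infty$ and $N'\ge c\sqrt n$.

*Step 2: moments of the group estimators.* Fix a group, and put $\bar w=\operatorname{av}_Sw^S$ and $\phi=\operatorname{av}_S1\{w^S=0\}$. Then
$$
\hat\theta_j-\theta=\bar w^\top h+\bar w^\top\epsilon-\theta\phi.
$$
By Theorem 4.1, $\mathbb E\phi^4\le\mathbb E\phi\le Ce^{-cN}$. Also $|\bar w|^2\le C/N$, so $\mathbb E(\bar w^\top\epsilon)^4\le C/N^2$. Since $\bar w^\top D=1-\phi$, we have $|\bar w|^2\ge(1-\phi)^2/N$. The lower bound on the error variances then gives $\mathbb E(\hat\theta_j-\theta)^2\ge c/N$.

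In case (i), $\bar w^\top h=0$. In case (ii), the definition of $G_n$ gives
$$
|\mathbb E\,\bar w^\top h|\le C/n,\qquad\operatorname{av}_S\operatorname{Var}(h^\top w^S)\le C/N.
$$
To bound the fourth moment, expand $h^\top w^S=\sum_{I\subset S}c_{S,I}\chi_I$ in the orthonormal basis
$$
\chi_I=\prod_{i\in I}\frac{D_i-e_i}{\sqrt{e_i(1-e_i)}}.
$$
The coefficients of $h^\top\bar w$ are $\bar c_I=\operatorname{av}_Sc_{S,I}$, where $c_{S,I}=0$ unless $I\subset S$. At most a fraction $\nu^{\#I}$ of the subsets contain $I$. By the Cauchy–Schwarz inequality, $\bar c_I^{\,2}\le\nu^{\#I}\operatorname{av}_Sc_{S,I}^2$.

The hypercontractive inequality (O'Donnell, 2014, Chapter 10) states that
$$
\Big\|\sum_Ic_I\chi_I\Big\|_4^2\le\sum_I(3/\sqrt\mu)^{\#I}c_I^2
$$
whenever all $e_i$ lie in $[\mu,1-\mu]$. With $\mu=(1+e^B)^{-1}$ we have $3/\sqrt\mu=1/\nu$. Therefore
$$
\|h^\top\bar w-\mathbb E\,h^\top\bar w\|_4^2\le\operatorname{av}_S\operatorname{Var}(h^\top w^S)\le C/N.
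$$

In either case, the variables $\zeta_j=\sqrt N(\hat\theta_j-\theta)$ are independent and satisfy
$$
\mathbb E\zeta_j^4\le C,\qquad\mathbb E\zeta_j^2\ge c,\qquad\max_j|\mathbb E\zeta_j|=o(J^{-1/2}).
$$
By Chebyshev's inequality, $Ns^2-J^{-1}\sum_j\operatorname{Var}\zeta_j\to0$ in probability. Hence $s^2/J=O_P(1/n)$, and Lyapunov's theorem gives $\sqrt J(\bar\theta-\theta)/s\xrightarrow{d}\mathcal N(0,1)$. Moreover, the standardized values $x_j=(\hat\theta_j-\bar\theta)/s$ satisfy $M:=\max_j|x_j|=O_P(J^{1/4})$.

*Step 3: the tilted likelihood.* Let $K(v)=\log(J^{-1}\sum_je^{vx_j})$. Then $K(0)=K'(0)=0$ and $K''(0)=1$. The maximum entropy weights at $\vartheta=\bar\theta+sK'(v)$ are $\omega_j=J^{-1}e^{vx_j-K(v)}$, so
$$
\prod_j(J\omega_j)=e^{-JK(v)}.
$$
Since $|K'''|\le2MK''$, we have $e^{-2M|v|}\le K''(v)\le e^{2M|v|}$. Put $t=\sqrt J(\vartheta-\bar\theta)/s=\sqrt JK'(v)$. These bounds have three consequences.

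- For fixed $t$, we have $v=tJ^{-1/2}\{1+o_P(1)\}$ and $JK(v)\to t^2/2$ in probability.
- On $|v|\le1/M$, we have $JK(v)\ge e^{-6}t^2/2$.
- On $|v|>1/M$, we have $JK(v)\ge e^{-2}J/(2M^2)$, while $|t|\le\sqrt JM$.

The last region contributes $o_P(1)$ to the integral of the likelihood over $t$. By dominated convergence, the likelihood therefore tends to $e^{-t^2/2}$ in $L^1(dt)$, in probability.

The likelihood is supported on $|\vartheta-\bar\theta|\le sM=o_P(1)$. On this set, $\pi_0(\vartheta)$ tends uniformly in probability to $\pi_0(\theta)>0$. Normalizing gives convergence in total variation, and the assertions about credible intervals follow. □

## Appendix D. Proof of Theorem 5.1

**Proof.** For fixed $\gamma$ and $h=0$, the laws at $\theta=0$ and $\theta=n^{-1/2}$ have Kullback–Leibler divergence at most $1/2$. Their total variation distance is thus at most $1/2$. The two-point bound gives $R\ge1/(16n)$.

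For the second assertion, note that $\Gamma=[-b,b]^p$ with $b=2B/3$. Consider one block, of size $m$, with scalar slope $\gamma$ and uniform prior $\Lambda_1$ on $[-b,b]$.

*Step 1: a bounded dual basis.* The numbers $k(d)=2^m\sum_jv_jd_j$, for $d\in\{0,1\}^m$, are distinct integers in $[0,H]$, where $H=(m+1)2^m$. We can write
$$
P_\gamma(d)=z^{k(d)}/\mathcal Z(\gamma),\qquad z=e^{\gamma/2^m},\qquad\mathcal Z(\gamma)\le(1+e^B)^m.
$$
For $t\in[-b,0]$, take nodes $\gamma_l=t+lb/H$ for $l=0,\dots,H$. The corresponding $z_l$ lie in $[e^{-b},e^b]$ and are separated by at least $be^{-b}/(H2^m)$.

Let $c_{l,k}(t)$ be the coefficient of $z^k$ in the $l$th Lagrange polynomial for these nodes. Then, for $0\le k,k'\le H$,
$$
\sum_lc_{l,k}(t)z_l^{k'}=1\{k=k'\},\qquad|c_{l,k}(t)|\le\{(1+e^b)e^bH2^m/b\}^H.
$$
Average the signed measure $\sum_lc_{l,k(d)}(t)\mathcal Z(\gamma_l)\delta_{\gamma_l}$ over $t$ uniform on $[-b,0]$. The result has a density $g_d$ with respect to $\Lambda_1$, and
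$$
\int g_d(\gamma)P_\gamma(d')\,\Lambda_1(d\gamma)=1\{d=d'\},\qquad|g_d|\le\exp(Cm^22^m). \tag{D.1}
$$

*Step 2: two indistinguishable mixtures.* Put $m_*=\lceil n/p\rceil$ and $\theta_1=\exp(-Cm_*^22^{m_*})/(2m_*)$. Let $f$ be the standard Laplace density, and define
$$
\bar P(d)=\int P_\gamma(d)\,\Lambda_1(d\gamma),\qquad\mu(d,y)=\bar P(d)\prod_jf(y_j-\theta_1d_j),\qquad\mu(y)=\sum_d\mu(d,y).
$$
Write $\mu(d\mid y)=\mu(d,y)/\mu(y)$. The ratio $\mu(d\mid y)/\bar P(d)$ lies between $e^{-m\theta_1}$ and $e^{m\theta_1}$. Hence $\sum_d|\mu(d\mid y)-\bar P(d)|\le2m\theta_1$. The function
$$
G(y,\gamma)=\sum_d\{\mu(d\mid y)-\bar P(d)\}g_d(\gamma)
$$
therefore satisfies $|G|\le1$. It also satisfies $\int G(y,\gamma)\mu(y)\,dy=0$ for every $\gamma$.

We compare two mixtures. In both, the blocks are independent, $\gamma\sim\Lambda_1$ in each block, and $D\mid(\gamma,h)\sim P_\gamma$.

- In the first, $\theta=\theta_1$, and $h$ has independent Laplace coordinates that are independent of $\gamma$.
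- In the second, $\theta=0$, and $h$ has conditional density $\mu(y)\{1+G(y,\gamma)\}$ given $\gamma$.

In the first mixture, $(D,\theta D+h)$ has density $\mu(d,y)$ in each block. By (D.1), its density in the second is
$$
\mu(y)\int\{1+G(y,\gamma)\}P_\gamma(d)\,\Lambda_1(d\gamma)=\mu(y)\mu(d\mid y)=\mu(d,y).
$$
Adding the Gaussian errors shows that $(D,Y)$ has the same law under both mixtures. In both, the full coefficient vector has law $\Lambda$, and $\mathbb E(h_i^2\mid\gamma)\le6$.

*Step 3: the bound.* Under at least one of the two mixtures, $P(|\tilde\theta-\theta|\ge\theta_1/2)\ge1/2$. By Markov's inequality, the conditional probability of this event given $\gamma$ is at most $28R(\tilde\theta,\gamma)/\theta_1^2$. It follows that
$$
\Lambda\{\gamma:R(\tilde\theta,\gamma)\ge\theta_1^2/112\}\ge1/4.
$$
Since $m_*\le2n/p$, we have $\theta_1^2/112\ge\exp(-e^{Cn/p})$ after enlarging $C$. □
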